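# Entailment between Nominal Constraints over λ-Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal logic programs compute with constraints built from α-equality, freshness and equivariance (equality up to a permutation of names). Satisfiability of these constraints is known to be decidable, but the proof theory of nominal logic programming rests on *entailment*. We settle the decision problem for entailment in the term model of the λ-calculus signature. The problem is $\Pi^0_1$-complete, even when all atoms are equivariances between tuples of variables and either side is fixed. It becomes decidable, even for disjunctive conclusions, when any one of three features is removed: equivariance in the assumption, equivariance in the conclusion, or quantification over terms in the conclusion. As a consequence, derivability in the uniform proof system of Cheney and Urban, with equivariance allowed in assumptions and goals, is $\Sigma^0_2$-complete. We also give applications to negation and to the occurs check.

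> *Algorithm = Logic + Control.* (Robert Kowalski [1979])

## 1. Introduction

Kowalski's equation takes for granted that the logic is effective, so that a correct inference can at least be recognized. In constraint logic programming, part of this burden falls on the constraint domain. Consider the following rule from the proof system for nominal logic programs of Cheney and Urban [2008]:

$$\frac{\Sigma;\nabla\models C}{\Sigma;\Delta;\nabla\Longrightarrow C}$$

Here $\Sigma$ is a context and $\Delta$ a program. The premise says that every solution of the constraint $\nabla$ solves the constraint $C$. The rules for hypotheses and quantifiers have premises of the same kind. Entailment is also what one must test to discard a redundant answer, or to check that a list of answers covers all cases.

Over first-order terms this causes no difficulty, because the whole first-order theory is decidable [Mal'cev 1971; Maher 1988; Comon and Lescanne 1989]. Nominal constraints, however, include the *equivariance* relation $t\sim u$, which holds when some permutation of names carries $t$ to $u$. This relation is intrinsic to the logic: a ground atom $p(t)$ implies $p(u)$ in all nominal Herbrand models exactly when $t\sim u$. Satisfiability of such constraints is decidable by equivariant unification [Cheney 2010], and one might expect entailment to follow.

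A small example suggests otherwise. Writing square brackets for tuples, the assumptions

$$[X,Y]\sim[Y,X]\qquad\text{and}\qquad[X,Y,Z]\sim[Y,Z,X]$$

together entail

$$\exists U_1,U_2,U_3.\ [X,Y,U_1,U_2,U_3]\sim[Y,U_1,U_2,U_3,X].$$

Neither assumption suffices alone. The witnesses are built from unboundedly many new names, after an argument about the cycles of two unknown permutations (see Lemma 2.2). We shall see that reasoning of this kind can express arbitrary computations.

Call a constraint *pure* if it is an existentially quantified conjunction of equivariances between tuples of term variables. Our main result is the following.

**Theorem 1.1.** *Consider entailments $\Sigma;\nabla\models C_1\vee\dots\vee C_m$ between nominal constraints, interpreted over finite λ-terms modulo α-equivalence.*

1. *The problem is $\Pi^0_1$-complete. It remains so when $m=1$, both sides are pure, and $\nabla$ is quantifier-free. In addition, either $\nabla$ or $C_1$ can be fixed.*
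2. *It is decidable when each $C_j$ either contains no $\sim$ or quantifies only over names.*
3. *It is decidable when $\nabla$ contains no $\sim$.*

The paper is organized as follows.

- We first (Section 2) show how to program with pure constraints. They can express sets, Horn rules and grids.
- We next (Section 3) describe a reduction of entailment to a problem about finite tables of names. Its proof is in Appendix A.
- Section 4 proves Theorem 1.1. The three parts use a machine simulation, a small counterexample property, and Ramsey's theorem, respectively.
- Section 5 gives applications. Uniform derivability is $\Sigma^0_2$-complete. Disunification with equivariance is decidable, while the full first-order theory is as hard as true arithmetic. Over rational trees even satisfiability is undecidable.
- Section 6 discusses previous work and Section 7 concludes.

The lower bounds use explicit equivariance constraints. These belong to the language whose semantics Cheney and Urban develop, but not to the fragment they implement in αProlog.

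## 2. Programming with equivariance

### 2.1 Syntax

We fix a name type $id$, with a countably infinite set $\mathbb A$ of names, and a data type $exp$ with constructors

$$var:id\to exp,\qquad app:exp\times exp\to exp,\qquad lam:\langle id\rangle exp\to exp.$$

Terms are built from variables, names, constructors, abstractions $\langle a\rangle t$ and swappings $(a\ b)\cdot t$. Here $a,b$ are arbitrary terms of type $id$. Constraints are given by

$$C::=\top\mid t\approx u\mid a\mathbin{\#}t\mid t\sim u\mid C\wedge C\mid\exists X.C\mid\text{И}\mathsf a.C.$$

Variables range over finite ground terms modulo α-equivalence, and $\approx$ is equality of these. The atom $a\mathbin{\#}t$ says that $a$ is not free in $t$. The constraint $\text{И}\mathsf a.C$ says that $C$ holds for some, equivalently every, fresh name $\mathsf a$. A constraint *quantifies only over names* if all its existential variables have type $id$.

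A context $\Sigma$ lists variables and names. A valuation respects $\Sigma$ if each listed name is fresh for the values of the variables preceding it. We write $\Sigma;\nabla\models C_1\vee\dots\vee C_m$ if every such valuation that satisfies $\nabla$ satisfies some $C_j$. We omit $\Sigma$ when it just lists the free variables.

The tuple $[t_1,\dots,t_k]$ abbreviates $app(t_1,app(\dots,t_k))$. Up to prenexing, pure constraints are closed under $\wedge$ and $\exists$.

### 2.2 Copies and sets

Throughout this section $I$ is a ground term and $D$ is its set of free names. A *copy* is a term $X\sim I$.

Two permutations have the same effect on $I$ exactly when they agree on $D$, and every injection $D\to\mathbb A$ extends to a finite permutation. We therefore identify copies with injections $D\to\mathbb A$. The term $I$ itself is the inclusion.

**Lemma 2.1.** *For copies $X_i,Y_i$, we have $[X_1,\dots,X_k]\sim[Y_1,\dots,Y_k]$ if and only if, for all $i,j$ and all $d,e\in D$,*

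$$X_i(d)=X_j(e)\iff Y_i(d)=Y_j(e).$$

*Proof.* The condition says that $X_i(d)\mapsto Y_i(d)$ is a well-defined injection. ∎

Equivariant tuples have equivariant components. In each constraint below, this forces the auxiliary variables to be copies.

A *bit* is a copy $P$ such that, for each $d\in D$, either $P(d)=d$ or $P(d)\notin D$. It represents the set $\widehat P=\{d\in D\mid P(d)=d\}$. Every subset of $D$ is represented by some bit. Define

$$\mathrm{Bit}(P)\ :=\ \exists Q.\ [I,P]\sim[P,I]\ \wedge\ [I,P,Q]\sim[P,Q,I].$$

**Lemma 2.2.** *$\mathrm{Bit}(P)$ holds if and only if $P$ is a bit.*

*Proof.* Suppose the constraint holds and $P(d)=e\in D$, that is, $P(d)=I(e)$. The first atom gives $d=P(e)$. The second gives $Q(d)=P(e)$ and, applied again, $d=Q(e)$. Hence $Q(d)=Q(e)$, so $d=e$.

Conversely, let $P$ be a bit. Let $Q$ fix $\widehat P$ and send the rest of $D$ to distinct new names. The two atoms are witnessed by the products of the disjoint cycles $(d\ \,P(d))$ and $(d\ \,P(d)\ \,Q(d))$, respectively, over $d\notin\widehat P$. ∎

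The same construction with cycles of length five proves the entailment in the introduction.

### 2.3 Horn rules

Given $k\ge1$, let $(U_0,\dots,U_{2k})$ be the list $(P_0,P_1,P_1,\dots,P_k,P_k)$. With indices taken modulo $2k+1$, define

$$\mathrm{Horn}(P_1,\dots,P_k;P_0)\ :=\ \exists Z_0,\dots,Z_{2k}.\ \bigwedge_j\,[Z_j,Z_{j+1}]\sim[I,U_j].$$

**Lemma 2.3.** *For bits $P_0,\dots,P_k$, this constraint holds if and only if $\widehat P_1\cap\dots\cap\widehat P_k\subseteq\widehat P_0$.*

*Proof.* In a solution, $Z_j(d)=Z_{j+1}(d)$ exactly when $d\in\widehat U_j$. If $d$ lies in $\widehat P_1,\dots,\widehat P_k$, then $Z_1(d)=\dots=Z_{2k}(d)=Z_0(d)$, so $d\in\widehat P_0$.

Conversely, assume the inclusion. For each $d\in D$, take the cycle on vertices $0,\dots,2k$ and delete each edge $\{j,j+1\}$ with $d\notin\widehat U_j$. Because $P_1,\dots,P_k$ are listed twice, the number of deleted edges is never exactly one. Thus the ends of every deleted edge lie in different components. Give each pair of an element $d$ and a component of its graph a separate name, and let $Z_j(d)$ be the name of the component of $j$. Lemma 2.1 verifies each atom. ∎

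The next constraint pulls a set back along a copy $E$:

$$\begin{aligned}\mathrm{Pull}(E,P,P')\ :=\ \exists I_1,I_2,E_1,E_2.\ &[I,E]\sim[I_1,E_1]\ \wedge\ [I,E]\sim[I_2,E_2]\\ {}\wedge{}\ &[I_1,I_2]\sim[I,P]\ \wedge\ [E_1,E_2]\sim[I,P'].\end{aligned}$$

**Lemma 2.4.** *For a copy $E$ and bits $P,P'$, this constraint holds if and only if $d\in\widehat{P'}\iff E(d)\in\widehat P$ for every $d\in D$ with $E(d)\in D$.*

*Proof.* In a solution, $E(d)=e\in D$ implies $E_i(d)=I_i(e)$ for $i=1,2$. So $E_1(d)=E_2(d)$ exactly when $I_1(e)=I_2(e)$. By the last two atoms, this is the required equivalence.

Conversely, put $S=\widehat P\cup E(\widehat{P'})$. The hypothesis gives $S\cap D=\widehat P$ and $E^{-1}(S)=\widehat{P'}$. Let $g$ be an injection on $D\cup E(D)$ that fixes $S$ and sends everything else to new names. Take $I_1=I$, $E_1=E$, $I_2=g\circ I$ and $E_2=g\circ E$. ∎

A *rule* is an expression

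$$P_1(E_1x)\wedge\dots\wedge P_k(E_kx)\to P_0(E_0x)\qquad(k\ge1),$$

where the $P_i$ denote bits and the $E_i$ denote copies. We write $x$ for $Ix$. The rule *holds* if the implication, read as a statement about the sets $\widehat P_i$, is true at every $x\in D$ for which all of $E_0(x),\dots,E_k(x)$ lie in $D$.

**Proposition 2.5.** *For each rule one can compute a pure constraint which, on bits $P_i$ and copies $E_i$, is satisfied exactly when the rule holds.*

*Proof.* Take

$$\exists P'_0,\dots,P'_k.\ \bigwedge_i\big(\mathrm{Bit}(P_i')\wedge\mathrm{Pull}(E_i,P_i,P'_i)\big)\wedge\mathrm{Horn}(P'_1,\dots,P'_k;P'_0).$$

By Lemmas 2.2–2.4, this implies the rule. Conversely, if the rule holds, choose

$$\widehat{P'_i}=E_i^{-1}(\widehat P_i)\quad(i\ge1),\qquad\widehat{P'_0}=E_0^{-1}\big(\widehat P_0\cup(\mathbb A\setminus D)\big).\qquad∎$$

From now on a rule stands for its constraint, and we identify a bit with the set it represents.

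### 2.4 Grids

Define

$$\mathrm{Grid}(H,V,W)\ :=\ [I,H]\sim[V,W]\ \wedge\ [I,V]\sim[H,W].$$

In any solution $H,V,W$ are copies, and Lemma 2.1 gives

$$H(d)\in D\ \Rightarrow\ W(d)=V(H(d)),\qquad V(d)\in D\ \Rightarrow\ W(d)=H(V(d)).\tag{1}$$

For the intended solutions, regard $\mathbb N^2$ as a set of names and let $D\subseteq\mathbb N^2$. Take $H,V,W$ to be the translations by $(1,0)$, $(0,1)$ and $(1,1)$. Both atoms then hold, since translations are commuting injections.

## 3. Constraints and tables

Terms related by $\approx$ or $\sim$ can differ only in their free names. A family of such terms can therefore be displayed as a table, with a column for each term and a row for each free occurrence of a name.

**Definition 3.1.** Fix finitely many *name variables* and finitely many *columns*, the latter partitioned into *blocks*. A *table* consists of:

- a name for each name variable;
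- a finite, possibly empty, set of rows for each block;
- a name $X(r)$ for each column $X$ and each row $r$ of its block.

A *table condition* is a finite conjunction of formulas $\forall r_1\dots\forall r_k.\,\varphi$ with $k\le2$. Each $r_i$ ranges over the rows of a specified block, and $\varphi$ is a Boolean combination of equations between name variables and entries $X(r_i)$. The condition is *unary* if $k\le1$ in every conjunct.

Table conditions are preserved by deleting rows, duplicating rows, and renaming injectively.

A *table problem* $(P;Q_1,\dots,Q_m)$ consists of table conditions over the same blocks. The name variables and columns of $P$ are *visible*. Each $Q_j$ may also use *hidden* name variables and columns. A table *extends to* $Q_j$ if the hidden values can be filled in, on the existing rows, so that $Q_j$ holds. The problem is *valid* if every table satisfying $P$ extends to some $Q_j$.

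Whether a given table extends to $Q_j$ is decidable, since only finitely many equality patterns need to be tried.

**Proposition 3.2.** *From an entailment $\Sigma;\nabla\models C_1\vee\dots\vee C_m$ one can compute finitely many table problems, all of which are valid if and only if the entailment holds. In each problem, $P$ comes from $\nabla$, and there is at most one condition $Q_j$ for each $C_j$. Moreover:*

1. *if $\nabla$ contains no $\sim$, then $P$ is unary;*
2. *if $C_j$ contains no $\sim$, then $Q_j$ is unary;*
3. *if $C_j$ quantifies only over names, then $Q_j$ has no hidden columns.*

The proof is in Appendix A.

## 4. Entailment

### 4.1 Undecidability

The assumption will describe the local behavior of a computation on a grid. It cannot require the grid to be complete, because its solutions are closed under deleting rows. That task falls to the conclusion, whose existential variables compute a least fixed point.

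Let $M$ be a deterministic Turing machine with a two-way infinite tape, whose head moves at every step. On input $n$, squares $1,\dots,n$ hold $1$, the other squares hold the blank $\square$, and the head starts on square $0$. If no transition applies, $M$ halts. From the next instant on, we regard the head as absent and the tape as unchanged.

A *label* is a tape symbol, together with a state if the head is present. Let $c(i,j)$ be the label of square $i-j$ at time $i+j$, and let $s_i$ be the initial symbol of square $i$. There are a label $\gamma_0$ and functions $r,l,f$, computable from $M$ alone, such that

$$\begin{aligned}c(0,0)&=\gamma_0,& c(i+1,0)&=r(c(i,0),s_{i+1}),\\ c(0,j+1)&=l(c(0,j)),& c(i+1,j+1)&=f(c(i,j),c(i+1,j),c(i,j+1)).\end{aligned}$$

Indeed, square $p$ is not visited before time $|p|$, and is visited only at times of the same parity as $p$. Its symbol two steps later is therefore determined by its present label. Whether the head then arrives, and in which state, is determined by its two neighbors at the intermediate time.

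**The assumption.** We use the bit variables $\mathit{Start}$, $\mathit{Right}$, $\mathit{Left}$, $\mathit{In}_1$, $\mathit{In}_\square$, $\mathit{End}$, $\mathit{Err}$, and one variable $L_\gamma$ for each label $\gamma$. Let $\nabla_M$ be the conjunction of $\mathrm{Grid}(H,V,W)$, the $\mathrm{Bit}$ constraints for these variables, and the following rules.

- **(R1) Boundaries.**
  - $\mathit{Start}(x)\to \mathit{Right}(x)$ and $\mathit{Right}(x)\to \mathit{Right}(Hx)$.
  - $\mathit{Start}(x)\to \mathit{Left}(x)$ and $\mathit{Left}(x)\to \mathit{Left}(Vx)$.
  - $\mathit{In}_\square(x)\to \mathit{In}_\square(Hx)$.
- **(R2) Computation.** For all labels $\alpha,\beta,\gamma$ and all $s\in\{1,\square\}$:
  - $\mathit{Start}(x)\to L_{\gamma_0}(x)$.
  - $\mathit{Right}(x)\wedge L_\gamma(x)\wedge \mathit{In}_s(Hx)\to L_{r(\gamma,s)}(Hx)$.
  - $\mathit{Left}(x)\wedge L_\gamma(x)\to L_{l(\gamma)}(Vx)$.
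  - $L_\alpha(x)\wedge L_\beta(Hx)\wedge L_\gamma(Vx)\to L_{f(\alpha,\beta,\gamma)}(Wx)$.
- **(R3) The last instant.**
  - $\mathit{End}(Hx)\to \mathit{End}(Vx)$ and $\mathit{End}(Vx)\to \mathit{End}(Hx)$.
- **(R4) Errors.**
  - $\mathit{End}(x)\wedge L_\gamma(x)\to \mathit{Err}(x)$, for each label $\gamma$ containing a state.
  - $\mathit{Err}(Hx)\to \mathit{Err}(x)$ and $\mathit{Err}(Vx)\to \mathit{Err}(x)$.

Moving its existential variables into the context makes $\nabla_M$ quantifier-free without affecting entailment.

**The conclusion.** Let $C_n$ assert that there exist bits $\mathit{Fin},K_0,\dots,K_n$ satisfying the following rules.

- **(S1)** $\mathit{End}(x)\to \mathit{Fin}(x)$ and $\mathit{Fin}(Hx)\wedge \mathit{Fin}(Vx)\to \mathit{Fin}(x)$.
- **(S2)** $\mathit{In}_\square(Hx)\to K_0(x)$, and $\mathit{In}_1(Hx)\wedge K_i(Hx)\to K_{i+1}(x)$ for $i<n$.
- **(S3)** $\mathit{Start}(x)\wedge K_n(x)\wedge \mathit{Fin}(x)\to \mathit{Err}(x)$.

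The constraint $C_n$ is pure and independent of $M$. A solution of $\nabla_M$ satisfies $C_n$ exactly when the *least* sets closed under (S1) and (S2) satisfy (S3).

**Theorem 4.1.** *$\nabla_M\models C_n$ if and only if $M$ does not halt on input $n$.*

*Proof.* Suppose first that $M$ halts. Choose $t>n$ such that the head is absent at time $t$. Let $I$ be a term whose free names are $D=\{(i,j)\in\mathbb N^2\mid i+j\le t\}$, and let $H,V,W$ be the translations. Choose the bits as follows:

- $\mathit{Start}$ contains only $(0,0)$, and $\mathit{Err}$ is empty.
- $\mathit{Right}$ consists of the points $(i,0)$, and $\mathit{Left}$ of the points $(0,j)$.
- $\mathit{In}_s$ consists of the points $(i,0)$ with $i\ge1$ and $s_i=s$.
- $L_\gamma$ consists of the points with $c(i,j)=\gamma$.
- $\mathit{End}$ is the diagonal $i+j=t$.

Rules (R1)–(R4) hold, so this gives a solution of $\nabla_M$. Rule (S1) forces $\mathit{Fin}=D$, by downward induction on $i+j$. Rule (S2) forces $(n-i,0)\in K_i$. Hence (S3) fails at $(0,0)$.

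Now suppose that $M$ does not halt, and that some solution of $\nabla_M$ falsifies $C_n$. Take $\mathit{Fin}$ and the $K_i$ to be least. There is then a point

$$o\in(\mathit{Start}\cap K_n\cap \mathit{Fin})\setminus \mathit{Err}.$$

By leastness of the $K_i$, the points $H(o),\dots,H^n(o)$ are defined and lie in $\mathit{In}_1$, and $H^{n+1}(o)\in \mathit{In}_\square$. Give each point of $\mathit{Fin}$ a *rank*, the stage at which (S1) derives it. If $d\in \mathit{Fin}\setminus \mathit{End}$, then $H(d)$ and $V(d)$ lie in $\mathit{Fin}$ and have smaller rank.

By induction on $t$, we construct points $p(i,j)\in \mathit{Fin}$ for $i+j\le t$, not necessarily distinct, such that:

- $p(0,0)=o$;
- $H(p(i,j))=p(i+1,j)$ and $V(p(i,j))=p(i,j+1)$ whenever $i+j<t$;
- $\mathrm{rank}(p(i,j))\le\mathrm{rank}(o)-(i+j)$.

The case $t=0$ is immediate. Suppose the points are given up to $t$.

By (1), $W(p(i,j))=p(i+1,j+1)$ whenever $i+j+2\le t$. By (R1) and the choice of $o$, we have $p(i,0)\in \mathit{Right}$, $p(0,j)\in \mathit{Left}$, and $p(i,0)\in \mathit{In}_{s_i}$ for $i\ge1$. Rule (R2) now gives $p(i,j)\in L_{c(i,j)}$, by induction on $i+j$. None of these points lies in $\mathit{Err}$, since (R4) would propagate the error back to $o$.

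As $M$ does not halt, some label $c(i,j)$ with $i+j=t$ contains a state. By (R4), the corresponding point is not in $\mathit{End}$. Consecutive points on this diagonal are the images of a single point under $H$ and $V$. So, by (R3), no point on the diagonal is in $\mathit{End}$.

The images of these points under $H$ and $V$ therefore lie in $\mathit{Fin}$ and have smaller rank. By (1), $V(p(i+1,j))=H(p(i,j+1))$ for $i+j=t-1$. Thus the images consistently define the next diagonal, completing the induction.

For $t>\mathrm{rank}(o)$ we obtain a point of negative rank, a contradiction. ∎

### 4.2 Restricted conclusions

The counterexamples above are as large as the computations they describe. Without hidden columns, a counterexample can always be cut down to bounded size.

**Lemma 4.2.** *Let $Q$ have no hidden columns. One can compute a number $h$ such that every table that does not extend to $Q$ has a subtable with at most $h$ rows that does not extend to $Q$.*

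*Proof.* Let $Q$ have $k$ hidden name variables, and suppose $T$ does not extend. We construct sets of rows $\varnothing=R_0\subseteq\dots\subseteq R_{k+1}$. Write $N_i$ for the set of names that occur in $R_i$ or are values of visible name variables.

The permutations fixing $N_i$ pointwise have at most $(|N_i|+k)^k$ orbits on $\mathbb A^k$ (one orbit if $k=0$). From each orbit choose a representative whose components outside $N_i$ do not occur in $T$. This tuple falsifies a conjunct of $Q$, as witnessed by at most two rows. Add these rows, for all orbits, to $R_i$ to obtain $R_{i+1}$. The size of $R_{k+1}$ has a bound computable from $Q$ and the numbers of visible variables and columns.

Let $\bar b\in\mathbb A^k$ be arbitrary. The $k+1$ sets $N_{i+1}\setminus N_i$ are disjoint, so one of them contains no component of $\bar b$. For this $i$, the representative of the orbit of $\bar b$ also avoids $N_{i+1}\setminus N_i$. The two tuples are therefore related by a permutation fixing $N_{i+1}$ pointwise. The rows that refute the representative also refute $\bar b$. Hence the subtable $R_{k+1}$ does not extend. ∎

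**Theorem 4.3.** *Validity is decidable for table problems in which each $Q_j$ is unary or has no hidden columns.*

*Proof.* Suppose $Q_j$ is unary. Once the hidden names are fixed, the hidden entries can be chosen independently in each row. Thus a block's condition $\exists\bar Y\,\forall r.\,\varphi(\bar Y(r))$ is equivalent to $\forall r\,\exists\bar y.\,\varphi(\bar y)$. Quantifier elimination for an infinite set with equality removes $\exists\bar y$. So we may assume that no $Q_j$ has hidden columns.

Given a counterexample, take the union of the subtables supplied by Lemma 4.2 for $Q_1,\dots,Q_m$. It satisfies $P$, extends to no $Q_j$, and has computably bounded size. Up to renaming there are finitely many tables of that size, and we test them all. ∎

### 4.3 Assumptions without equivariance

We now allow arbitrary conclusions, including those that compute least fixed points. A unary assumption admits a largest table over each finite set of names, and these tables are highly symmetric.

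Let $P$ be unary. Fix values $\bar a$ for the visible name variables that satisfy the conjuncts of $P$ with no row quantifier. For a finite set $S$ of names disjoint from $\bar a$, let $T(S)$ be the following table: its rows in each block are *all* tuples over $\bar a\cup S$ that satisfy the conditions of $P$ for that block.

Then $T(S)$ satisfies $P$. Every table satisfying $P$ with these values $\bar a$ is obtained from some $T(S)$ by deleting and duplicating rows. Up to renaming, $T(S)$ depends only on $|S|$.

**Lemma 4.4.** *For each table condition $Q$ one can compute $n_0$ such that, if $T(S)$ extends to $Q$ for some $S$ with $|S|\ge n_0$, then $T(S')$ extends to $Q$ for every $S'$.*

*Proof.* Let $w\ge1$ bound the number of visible columns in a block. Fix an extension of $T(S)$ to $Q$. Let $F$ be the set of names in $\bar a\cup S$ that are values of name variables, visible or hidden. Order $S\setminus F$ linearly.

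A *cell* is a name variable, or a pair of a column and a row of its block. Hidden variables and columns are included. For $U\subseteq S\setminus F$, consider the name variables and the cells of those rows whose visible entries lie in $F\cup U$. The *pattern* of $U$ records which of these cells have equal values.

An order isomorphism $U\to U'$, extended by the identity on $F$, induces a bijection between the corresponding rows. We use it to compare patterns of sets of equal size. For $|U|\le2w$, the number of possible patterns has a computable bound independent of $S$. Apply the finite Ramsey theorem to each size up to $2w$ in turn. It gives a computable $n_0$ such that $|S|\ge n_0$ guarantees a set $J\subseteq S\setminus F$ with the following properties: $|J|=3w$, and subsets of $J$ of the same size at most $2w$ have the same pattern.

Let $L$ be any finite linearly ordered set of names disjoint from $F$. We shall extend $T'=T((F\setminus\bar a)\cup L)$. Each cell of $T'$ *involves* at most $w$ elements of $L$, namely those among the visible entries of its row. A name variable involves none.

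Given two cells $c,d$, choose an order embedding $e$ of the elements they involve into $J$. Together with the identity on $F$, it sends $c,d$ to cells $e(c),e(d)$ of the extension of $T(S)$. Define

$$c\equiv d\quad\text{if and only if}\quad e(c)\text{ and }e(d)\text{ have equal values.}$$

By the choice of $J$, this does not depend on $e$. The relation is clearly reflexive and symmetric. It is transitive because any three cells involve at most $3w$ elements, which can be embedded in $J$ simultaneously.

On visible cells, $\equiv$ agrees with equality of their values in $T'$, because $e$ together with the identity on $F$ is injective. We can therefore assign distinct names to the classes of $\equiv$ in such a way that visible cells keep their values.

In the resulting table, any two rows together with the name variables have the same equality pattern as their images in the extension of $T(S)$. Each conjunct of $Q$ concerns at most two rows, so $Q$ holds. Since $L$ can be arbitrarily large, and extensions restrict to subtables, every $T(S')$ extends. ∎

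**Theorem 4.5.** *Validity is decidable for table problems in which $P$ is unary.*

*Proof.* Up to renaming there are finitely many choices of $\bar a$. For each, take $|S|$ at least as large as the bounds of Lemma 4.4 for all the $Q_j$. If $T(S)$ extends to no $Q_j$, it is a counterexample. If it extends to $Q_j$, then so does every $T(S')$, and hence so does every table satisfying $P$ with the values $\bar a$. ∎

### 4.4 Summary

*Proof of Theorem 1.1.* Counterexamples to a table problem can be enumerated and checked. By Proposition 3.2, entailment is therefore in $\Pi^0_1$.

Theorem 4.1 gives hardness. To fix the conclusion, take $n=0$ and vary $M$. To fix the assumption, take $M$ with a $\Sigma^0_1$-complete halting set and vary $n$.

Parts (2) and (3) follow from Proposition 3.2 with Theorems 4.3 and 4.5, respectively. ∎

In particular, no sound recursively enumerable calculus proves all true entailments. Nor can any algorithm rewrite every constraint as an equivalent finite disjunction of constraints that quantify only over names.

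## 5. Applications

### 5.1 Uniform proofs

We use the following consequence of the residuated soundness and completeness theorems and the weakening lemma of Cheney and Urban [2008, Section 4.2]:

> $\Sigma;\Delta;\nabla\Longrightarrow G$ is derivable if and only if $\Sigma;\nabla\models C$ for some *answer* $C$ to the goal $G$.

Answers are the constraints produced by their residuated proof system. That system has no semantic side conditions, so answers can be enumerated. It leaves constraints, conjunctions and quantifiers in place. Given a clause $\forall\bar Z.\,G'\Rightarrow p(\bar Z)$, it replaces a goal $p(\bar X)$ by

$$\exists\bar Z.\ G'\wedge p(\bar X)\sim p(\bar Z),$$

where the last atom is equivariance of the argument tuples.

**Theorem 5.1.** *Over the λ-calculus signature, uniform derivability is $\Sigma^0_2$-complete. Hardness holds for a fixed program and goal, both using $\sim$. Restricted to assumptions $\nabla$ without $\sim$, derivability is recursively enumerable.*

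*Proof.* Both upper bounds follow from the quoted equivalence and Theorem 1.1.

For hardness, write $\bar X$ for $I,H,\mathit{In}_1,\mathit{In}_\square$, and take the program

$$\begin{aligned}k(\bar X,K)\ &\text{:–}\ \ \mathrm{Bit}(K)\wedge\big(\mathit{In}_\square(Hx)\to K(x)\big).\\ k(\bar X,K')\ &\text{:–}\ \ \exists K.\ k(\bar X,K)\wedge\mathrm{Bit}(K')\wedge\big(\mathit{In}_1(Hx)\wedge K(Hx)\to K'(x)\big).\end{aligned}$$

The rules in these clauses stand for the pure constraints of Proposition 2.5. Let $G$ be

$$\exists \mathit{Fin},K.\ k(\bar X,K)\wedge\mathrm{Bit}(\mathit{Fin})\wedge(\mathrm{S1})\wedge(\mathrm{S3}),$$

with $K$ in place of $K_n$.

A constraint $C(\bar Z)$ with no free names is invariant under applying one permutation to all its free variables $\bar Z$. So $\exists\bar Z.\,C(\bar Z)\wedge[\bar Y]\sim[\bar Z]$ is equivalent to $C(\bar Y)$. By induction, an answer that uses the second clause $n$ times is equivalent to $C_n$, and there is such an answer for every $n$.

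By Theorem 4.1, $G$ is derivable from $\nabla_M$ exactly when $M$ fails to halt on some input. This property is $\Sigma^0_2$-complete. ∎

Thus no effective proof system derives exactly the same judgments as the uniform system.

### 5.2 Negation

Constructive negation needs to solve negated constraints, and in general arbitrary first-order formulas over the constraint domain [Stuckey 1995]. Theorem 1.1 provides a first step.

**Corollary 5.2.** *Over λ-terms, satisfiability of Boolean combinations of atoms $t\approx u$, $a\mathbin{\#}t$ and $t\sim u$ is decidable.*

*Proof.* Pass to disjunctive normal form. A conjunction $\nabla\wedge\neg C_1\wedge\dots\wedge\neg C_m$ is unsatisfiable exactly when $\nabla\models C_1\vee\dots\vee C_m$. Apply Theorem 1.1(2). ∎

By part (1), one negated pure constraint already destroys decidability. Unrestricted negation is harder still.

**Theorem 5.3.** *The first-order theory of λ-terms with $\approx$, $\#$ and $\sim$ is many-one equivalent to true arithmetic.*

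*Proof.* The structure is computable, so its theory reduces to arithmetic.

Conversely, write $A\in X$ for $\neg(A\mathbin{\#}X)$. Terms then code all finite sets of names. For $X\sim Y$, the formula

$$A\in X\ \wedge\ [var(A),X]\sim[var(B),Y]$$

defines a bijection from the free names of $X$ to those of $Y$. Every bijection between finite sets of names arises in this way.

Interpret numbers as finite sets modulo equal cardinality, and addition as disjoint union. For nonempty $S$, the number $|S|$ divides $|T|$ exactly when $T$ has a permutation whose minimal nonempty invariant subsets all have cardinality $|S|$. This is first-order expressible. Finally, addition and divisibility define squaring, by $n^2+n=\mathrm{lcm}(n,n+1)$ for $n\ge1$, and hence multiplication. ∎

### 5.3 The occurs check

First-order unification remains decidable when the occurs check is dropped and variables range over *rational* trees, that is, possibly infinite trees with finitely many distinct subtrees. Equivariant unification does not.

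**Theorem 5.4.** *Satisfiability of conjunctions of atoms $\approx$, $\#$, $\sim$ is undecidable over rational trees built from $var$ and $app$.*

*Proof.* By Slobodskoi [1981], it is undecidable, given a finite group presentation and a word $w$, whether $w$ is nontrivial in some finite quotient. Adding generators for inverses, we may assume that $w$ and all relators are positive words in $g_1,\dots,g_k$.

Let $S$ consist of the empty word $\varepsilon$, the generators, and all suffixes of $w$ and of the relators. Introduce a term variable $X_u$ and a name variable $A_u$ for each $u\in S$. For each generator $g$, impose one equivariance atom,

$$[X_u,var(A_u)]_{u\,:\,gu\in S}\ \sim\ [X_{gu},var(A_{gu})]_{u\,:\,gu\in S},$$

where each side lists the displayed pair for all the indicated $u$. Also impose

$$X_\varepsilon\approx[var(A_\varepsilon),X_{g_1},\dots,X_{g_k}],\qquad A_\varepsilon\mathbin{\#}A_w,\qquad X_r\approx X_\varepsilon\ \text{ for each relator }r.$$

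A solution supplies permutations $\pi_g$ with $X_u=\pi_u\cdot X_\varepsilon$ and $A_u=\pi_u(A_\varepsilon)$, where $\pi_u$ is the corresponding product. The set $D$ of names in $X_\varepsilon$ is finite and contains $A_\varepsilon$. By the first equation, each $\pi_g$ maps $D$ into itself, and so permutes it. Each relator acts trivially on $D$, whereas $w$ moves $A_\varepsilon$. Thus $w$ survives in a finite quotient.

Conversely, let $w$ survive in a finite quotient $F$. Regard the elements of $F$ as names, on which $F$ acts by left multiplication. The equations

$$T_h=[var(h),T_{hg_1},\dots,T_{hg_k}]\qquad(h\in F)$$

define rational trees with $h'\cdot T_h=T_{h'h}$. Let $A_u$ be the image of $u$ in $F$, and let $X_u=T_{A_u}$. This is a solution. ∎

## 6. Comparison with previous work

### 6.1 Nominal constraint solving

Urban, Pitts and Gabbay [2004] solve equality and freshness constraints when the names in swappings, abstractions and freshness tests are ground. Cheney [2010] lifts this restriction and handles unknown permutations, obtaining a decision procedure for satisfiability. Lakin [2011] gives a simpler procedure for constraints with name variables but no permutations. Our appendix borrows from this line of work the separation of first-order shape from reasoning about names. Baumgartner et al. [2015] decide whether two terms agree up to a permutation, without instantiating their variables. None of these results decides entailment between existentially quantified equivariance constraints.

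The use of entailment as a side condition in uniform proofs comes from constraint logic programming; see Leach, Nieva and Rodríguez-Artalejo [2001]. Theorem 5.1 determines its cost for the nominal domain.

### 6.2 Negation

Cheney and Momigliano [2017] implement negation for a restricted class of αProlog programs, in order to search for counterexamples to metatheoretic properties. Ayala-Rincón et al. [2021] solve nominal equational problems with universally quantified parameters. Their language uses ground names in binding positions and has no equivariance atom. It does allow negated atoms under quantifiers, so it is incomparable with our decidable classes.

### 6.3 Related techniques

Once Proposition 2.5 is available, Theorem 4.1 follows the familiar method of simulating machines on grids. It is close in spirit to undecidability results for Datalog under functional dependencies [Abiteboul and Hull 1988]. The new point is that equivariance alone supplies both the grid and the recursion.

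Lemma 4.4 uses the stretching of homogeneous sets, which goes back to Ramsey [1930] and to Ehrenfeucht and Mostowski [1956]. Similar uses of homogeneity give decision procedures in the work of Bodirsky, Pinsker and Tsankov [2013] and Klin et al. [2015]. Theorem 5.3 rests on the well-known strength of quantification over injections; compare Shelah [1973].

## 7. Conclusions

Nominal logic programming is naturally viewed as constraint logic programming over nominal terms. We have shown that, over λ-terms, this domain differs sharply from the first-order one. Its entailment problem is undecidable, and the proof system built on that entailment is not effective.

Undecidability needs three features together: equivariance in the assumption, equivariance in the conclusion, and existential term variables in the conclusion. An implementation that gives up any one of them can have a complete entailment test.

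Our procedures enumerate tables and are not intended to be efficient. We have not determined the complexity of the decidable cases, nor extended the decision procedures to arbitrary nominal signatures.

## References

- Abiteboul, S. and Hull, R. 1988. Data functions, Datalog and negation. In *SIGMOD*.
- Ayala-Rincón, M., Fernández, M., Nantes-Sobrinho, D., and Vale, D. 2021. Nominal equational problems. In *FoSSaCS*.
- Baumgartner, A., Kutsia, T., Levy, J., and Villaret, M. 2015. Nominal anti-unification. In *RTA*.
- Bodirsky, M., Pinsker, M., and Tsankov, T. 2013. Decidability of definability. *J. Symbolic Logic* 78.
- Cheney, J. 2010. Equivariant unification. *J. Automated Reasoning* 45.
- Cheney, J. and Momigliano, A. 2017. αCheck: A mechanized metatheory model checker. *Theory and Practice of Logic Programming* 17.
- Cheney, J. and Urban, C. 2008. Nominal logic programming. *ACM TOPLAS* 30. arXiv:cs/0609062.
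- Comon, H. and Lescanne, P. 1989. Equational problems and disunification. *J. Symbolic Computation* 7.
- Ehrenfeucht, A. and Mostowski, A. 1956. Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae* 43.
- Klin, B., Kopczyński, E., Ochremiak, J., and Toruńczyk, S. 2015. Locally finite constraint satisfaction problems. In *LICS*.
- Kowalski, R. 1979. Algorithm = Logic + Control. *Communications of the ACM* 22.
- Lakin, M. R. 2011. Constraint solving in non-permutative nominal abstract syntax. *Logical Methods in Computer Science* 7.
- Leach, J., Nieva, S., and Rodríguez-Artalejo, M. 2001. Constraint logic programming with hereditary Harrop formulas. *Theory and Practice of Logic Programming* 1.
- Maher, M. J. 1988. Complete axiomatizations of the algebras of finite, rational and infinite trees. In *LICS*.
- Mal'cev, A. I. 1971. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*. North-Holland.
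- Pitts, A. M. 2003. Nominal logic, a first order theory of names and binding. *Information and Computation* 186.
- Ramsey, F. P. 1930. On a problem of formal logic. *Proc. London Math. Soc.* 30.
- Shelah, S. 1973. There are just four second-order quantifiers. *Israel J. Mathematics* 15.
- Slobodskoi, A. M. 1981. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20.
- Stuckey, P. J. 1995. Negation and constraint logic programming. *Information and Computation* 118.
- Urban, C., Pitts, A. M., and Gabbay, M. J. 2004. Nominal unification. *Theoretical Computer Science* 323.

## Appendix A. Proofs from Section 3

We prove Proposition 3.2.

### A.1 Normal form

First replace each variable of abstraction type by $\langle A\rangle X$, for new variables $A,X$, until all variables have type $id$ or $exp$. Every value of abstraction type has this form.

Next replace the names of $\Sigma$ by name variables. Add to $\nabla$ their distinctness and the freshness conditions imposed by $\Sigma$. This preserves entailment, because satisfaction is invariant under permutations.

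Working from the outside in, replace $\text{И}\mathsf a.C$ by

$$\exists A.\ \bigwedge_Z A\mathbin{\#}Z\ \wedge\ C[A/\mathsf a],$$

where $Z$ ranges over the variables already in scope. This is the usual characterization of the fresh-name quantifier [Pitts 2003].

Move the existential variables of $\nabla$ into the context, and put each $C_j$ in prenex form. Call the context variables *visible* and the quantified variables *hidden*.

Finally, push swappings inward. Wrap compared terms, and the right sides of freshness atoms, in $var$ and $lam$ as needed to give them type $exp$. These terms now have the form

$$t::=\pi\cdot X\mid var(a)\mid app(t,t)\mid lam(\langle a\rangle t).$$

Here $a$ is built from name variables by swapping, and $\pi$ is a list of swappings of such expressions. An equation between name expressions is equivalent, by case analysis, to a Boolean combination of equations between name variables.

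These steps introduce no $\sim$. They introduce no hidden term variable into a constraint that quantified only over names.

### A.2 Aligned atoms

The *skeleton* of a ground term is its de Bruijn form with every free occurrence of a name replaced by a hole.

An atom $t\approx u$ or $t\sim u$ is *aligned* if $t$ and $u$ have the same constructors at the same positions, and have term variables at the same positions. Two term variables at the same position are *linked*. Freshness atoms count as aligned and create no links.

Suppose the term variables are partitioned into blocks so that linked variables share a block. A valuation is *tabular* if the variables in each block have a common skeleton. It then determines a table, whose rows are the holes of these skeletons.

**Lemma A.1.** *Let $\Phi$ be a conjunction of aligned atoms.*

1. *In any solution of $\Phi$, linked variables have the same skeleton.*
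2. *One can compute a table condition that holds of the table of a tabular valuation exactly when the valuation satisfies $\Phi$. The condition is unary if $\Phi$ contains no $\sim$.*

*Proof.* Equivariant applications have equivariant arguments, and equivariant abstractions have equivariant bodies. Linked variables therefore have equivariant values, which proves (1).

For (2), a *site* of $t$ is a leaf $var(a)$, or an occurrence of $\pi\cdot X$ together with a row $r$ of the block of $X$. Its name is $a$ or $\pi\cdot X(r)$, respectively. The site is bound by the innermost binder written above it in $t$ that has this name, and is free if there is none. Each alternative is a Boolean combination of equations involving at most one row.

In an aligned atom, the sites of the two sides correspond. Under a tabular valuation, the two de Bruijn forms agree away from the sites. Consequently:

- $a\mathbin{\#}t$ holds exactly when no free site has name $a$.
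- $t\approx u$ holds exactly when each site is either bound by corresponding binders on the two sides, or free on both sides with the same name.
- $t\sim u$ holds exactly when each site is either bound by corresponding binders or free on both sides, and any two free sites have equal names in $t$ if and only if they have equal names in $u$.

Only the last condition involves two rows. ∎

### A.3 Aligning the assumption

The *shape* of a term is the first-order term obtained by erasing names and swappings. Thus $var$ becomes a constant and $lam$ a unary symbol. Each atom $t\approx u$ or $t\sim u$ implies the *shape equation* between its sides.

To *expand* a term variable by a first-order term $s$ is to substitute for it the term obtained from $s$ as follows. Put a new name variable at each $var$ and each $lam$, and a new term variable at each variable occurrence. The new variables are visible or hidden as the old one was. Every ground term whose shape is an instance of $s$ is an instance of the expansion. After substituting, we push swappings inward again.

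If the shape equations of $\nabla$ are not unifiable, the entailment holds and we output no table problems. Otherwise, expand each visible term variable by its image under a most general unifier. No solution of $\nabla$ is lost, so entailment is preserved, and $\nabla$ becomes aligned. Let its blocks be the connected components of its links.

In the shape equations of $C_j$, replace each visible term variable by a first-order variable $\beta$ naming its block. Discard $C_j$ if these equations are not unifiable, since by Lemma A.1(1) no solution of $\nabla$ then satisfies it. Otherwise let $\tau_j$ be a most general unifier. Choose $d\ge1$ greater than the heights of all the terms $\tau_j(\beta)$.

A *depth-$d$ pattern* is a linear first-order term with all function symbols at depth less than $d$ and all variables at depth exactly $d$. Up to renaming there are finitely many, and every ground shape is an instance of one. Split the problem into cases by choosing a pattern $p_\beta$, on separate new variables, for each block $\beta$. In each case, expand all variables of $\beta$ by $p_\beta$.

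The entailment holds if and only if it holds in every case. In each case $\nabla$ is still aligned, and its new blocks correspond to the variables of the patterns. We produce one table problem for each case.

### A.4 Aligning the conclusions

Fix a case. Call a tabular valuation of the visible variables *spread* if the skeletons of the new blocks have heights that exceed $d$ and differ pairwise by more than $d$.

Every table comes from a spread valuation. Indeed, there are skeletons with any number of holes, including none, and their heights can be increased by vacuous abstractions.

A spread valuation gives distinct shapes to distinct subterms of the patterns. To see this, consider an outermost position where two such subterms differ. If the two symbols there are function symbols, the claim is clear. Otherwise a variable $\kappa$ faces a term $u\ne\kappa$. The height of the value of $u$ is either at most $d$, or of the form $\mathrm{height}(\kappa')+e$ for a variable $\kappa'$ at depth $e\le d$ in $u$. It can equal $\mathrm{height}(\kappa)$ only if $\kappa'=\kappa$ and $e=0$, which is excluded.

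There are now two possibilities for each remaining $C_j$.

**The tuple $(p_\beta)_\beta$ is not an instance of $(\tau_j\beta)_\beta$.** By the choice of $d$, matching fails through a clash of function symbols, or because one variable is matched with two distinct subterms. Either failure persists under a spread valuation. So every spread valuation falsifies $C_j$, and we discard it.

**There is a substitution $\mu$ with $p_\beta=\mu\tau_j\beta$ for all $\beta$.** Take $\mu$ to fix the variables that occur in no $\tau_j\beta$. Expand each hidden term variable $Y$ by $\mu\tau_jY$.

This loses no solution of $\nabla\wedge C_j$. Indeed, the shapes in a solution are given by $\eta\tau_j$ for some ground substitution $\eta$. Since $(\eta\tau_j\beta)_\beta$ is an instance of $(p_\beta)_\beta$, the substitution $\eta$ factors through $\mu$.

Now $C_j$ is aligned, and its links join only variables that arise from the same first-order variable. In particular, no chain of links joins two different visible blocks. Add each hidden term variable to the visible block to which it is connected, if there is one.

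The other hidden term variables form blocks of their own. Deleting all rows of these blocks preserves table conditions. By Lemma A.1, we may therefore give all these variables one fixed closed value and drop the conjuncts that quantify over their rows. Let $Q_j$ be the resulting table condition.

### A.5 Correctness

Let $P$ be the table condition of $\nabla$. Consider the table problem consisting of $P$ and the retained conditions $Q_j$.

Suppose it is valid. Any solution of $\nabla$ is tabular, and its table extends to some $Q_j$. Filling the skeletons with the hidden entries gives a solution of $C_j$, by Lemma A.1(2).

Suppose instead that some table satisfies $P$ and extends to no $Q_j$. Realize it by a spread valuation. This valuation satisfies $\nabla$ and falsifies every discarded conclusion. It also falsifies every retained conclusion, because a solution would be tabular by Lemma A.1(1), and would give an extension of the table. Thus the entailment fails.

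Properties (1) and (2) of Proposition 3.2 follow from Lemma A.1(2). Property (3) holds because hidden columns arise only by expanding hidden term variables. ∎
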